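# Learning the Crowd Kernel with Optimal Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Tamuz et al. (2011) fit a kernel on $n$ objects to noisy triples using a nonconvex model with a parameter $\mu$, and prove that gradient descent has vanishing average regret. We give a polynomial-time algorithm for the same problem whose regret on $T$ triples is $O(\Phi\log(3/\mu))$, where $\Phi=n^2\log(1+\sqrt{T/n^3})$. We also show that every algorithm has regret $\Omega(\Phi)$. This determines the optimal rate for each fixed $\mu\le1$, and reduces the dependence on $1/\mu$ from polynomial to logarithmic. If only predictions are required, the upper bound holds even for adversarial answers.

## 1 Introduction

A similarity kernel can be learned entirely from human answers to questions that compare an object $a$ with two others, $b$ and $c$. Each answer must be paid for, so it matters how many are needed. Tamuz, Liu, Belongie, Shamir and Kalai (2011) found that a few dozen per object were enough in their experiments. In their *relative similarity model*, the odds of an answer are a ratio of two squared distances, each padded by a constant $\mu$.

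The log-loss of this model is not convex. Their main theorem shows that projected stochastic gradient descent nonetheless has average regret tending to zero, provided the answers come from the model. The lemma behind it gives total regret $O((n/\mu)^{3/2}\sqrt T)$, which is informative only when $T$ exceeds $(n/\mu)^3$.

We find the correct rate. Let
$$\lambda=\log(1+2/\mu),\qquad \Phi=\Phi(n,T)=n^2\log\left(1+\sqrt{T/n^3}\right).$$
Thus $\Phi$ is of order $\sqrt{nT}$ for $T\le n^3$, and of order $n^2\log(2T/n^3)$ afterwards.

| | Output | Answers | Time | Regret |
|---|---|---|---|---|
| Tamuz et al. | kernel | from the model | polynomial | $O((n/\mu)^{3/2}\sqrt T)$ |
| Theorem 1 | kernel | from the model | polynomial | $O(\lambda\Phi)$, and $O(\Phi)$ if $T\ge n^3/\mu$ |
| Theorem 2 | any | from the model | any | $\Omega(\Phi)$ |
| Theorem 3(a) | forecast | arbitrary | polynomial | $O(\lambda\Phi)$ |
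| Theorem 3(b) | forecast | arbitrary | unbounded | $O(\Phi+n\log(n\lambda))$ |

### 1.1 Kernels versus forecasts

A *kernel learner* commits to a kernel before it sees the next triple, as in the theorem of Tamuz et al. A *forecaster* sees the triple and then names a probability.

Forecasting turns out to be a convex problem, because the relative model is contained in a logistic model of scale only $\lambda$. Our main step is a reduction that turns any forecaster into a kernel learner. It uses the forecaster's prediction to build a convex surrogate loss whose expectation at the true kernel is exactly zero.

## 2 Benefits of a different update

A better analysis of the original algorithm would not suffice. Let $m=\lfloor n/3\rfloor$. Place objects $a_1,\dots,a_m,b_1,\dots,b_m$ at one unit vector and $c_1,\dots,c_m$ at an orthogonal one. Ask each of the $T=m^2$ triples $(a_i,b_j,c_j)$ once. The answer is $b_j$ with probability at least $3/4$ when $\mu\le1$.

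Run gradient descent from the identity with the prescribed step size $1/\sqrt T$. Each triple reads two entries that are still zero, and changes them by at most $1/(2m)$. The matrix stays diagonally dominant, so the projection never acts, and every prediction is $1/2$. The expected regret is at least $T/8=\Omega(n^2)$. On the same sequence, our bound is $O(\lambda n^{3/2})$.

## 3 Related work

We know of no later improvement of the theorem of Tamuz et al. for their model. Van der Maaten and Weinberger (2012) and Heim et al. (2015) fit other triple models, offline and online. Jain, Jamieson and Nowak (2016) prove excess risk of order $\sqrt{n\log n/T}$ for kernels with bounded entries. They require uniformly random triples and a loss that depends on a *difference* of squared distances. For the zero-one loss, Alon et al. (2024) and Arvanitakis et al. (2026) determine the VC dimension of triple prediction, without and with a margin. Those results are offline and statistical.

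For convex losses, Hazan, Kale and Shalev-Shwartz (2012) obtained regret $O(\sqrt{nT\log n})$ in matrix prediction. Christiano (2014) removed the logarithm with the log-determinant regularizer, which we also use (see also Moridomi et al., 2018). One can combine that regularizer directly with the inequality of Tamuz et al., but the inequality loses a power of $1/\mu$. Our reduction avoids this loss.

Several other tools are borrowed:

- The positive definiteness used in Section 5.1 is classical (Schoenberg, 1938).
- Bayesian mixtures for logistic regression are analyzed by Kakade and Ng (2004) and Foster et al. (2018).
- The volume argument, and its implementation by sampling, come from universal portfolios (Blum and Kalai, 1999; Kalai and Vempala, 2002).

The closest precedent for our reduction is that of Chen et al. (2020), who turn an arbitrary classifier into a halfspace under Massart noise by a different, offline method. Theorem 3(b) is in the spirit of metric compression (Indyk and Wagner, 2017; Alon and Klartag, 2017). The construction in Theorem 2 is a noisy version of the usual margin lower bound, as in Arvanitakis et al. (2026).

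## 4 Preliminaries

Throughout, $T\ge n\ge3$ and $0<\mu\le1$ are known. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Let $B$ be the set of positive semidefinite (PSD) $n\times n$ matrices with unit diagonal. It is a convex body of dimension $N=\binom n2$. Let $B_\tau=\{U\in B:U\succeq\tau I\}$.

A triple consists of distinct objects $a,b,c$, and the label $y=1$ means that $a$ is judged closer to $b$. The relative model with kernel $K\in B$ is
$$\Pr[y=1]=\frac{\mu+2-2K_{ac}}{2\mu+4-2K_{ab}-2K_{ac}}.$$

In period $t$, the learner outputs $K^t\in B$. A triple is then chosen, possibly depending on the past and on $K^t$, and its label $y_t$ is revealed. Let $\ell_t(K)$ be the log-loss of $K$ on this label. The labels are *realizable* if, for a fixed $K^*\in B$, each $y_t$ follows the model with kernel $K^*$ conditionally on everything before it. The regret is
$$R_T=\sum_{t=1}^T\big(\ell_t(K^t)-\ell_t(K^*)\big).$$
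A forecaster outputs a distribution $q_t$ on $\{0,1\}$ after seeing the triple. Its regret against $K$ is
$$\hat R_T(K)=\sum_{t=1}^T\big(-\log q_t(y_t)-\ell_t(K)\big).$$

It is convenient to change variables. Put $\nu=\mu/(2+\mu)=e^{-\lambda}\le1/3$ and $\theta=1-\nu$. The map $K\mapsto U=\theta K+\nu I$ is a bijection from $B$ to $B_\nu$. We write $U^t,U^*$ for the images of $K^t,K^*$. For $a\ne b$, let
$$A_{ab}=\tfrac12(e_a-e_b)(e_a-e_b)^\top,\qquad d_{ab}(U)=\langle A_{ab},U\rangle=1-U_{ab}.$$
For the triple of period $t$, let $s_t=d_{ab}+d_{ac}$. Let $x_t=d_{ac}$ if $y_t=1$, and $x_t=d_{ab}$ otherwise. The model gives the observed label probability $x_t(U)/s_t(U)$. On $B_\nu$ we have $\nu\le d_{ab}\le2$. Since $\lambda\ge\log3$, it follows that $0\le\ell_t\le2\lambda$.

Finally, for positive definite $U,V$ and symmetric $g$, define
$$\Delta(U,V)=\operatorname{tr}(V^{-1}U)-\log\det(V^{-1}U)-n,\qquad \|g\|_V=\|V^{1/2}gV^{1/2}\|_F.$$
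If $g$ is PSD, then $\|g\|_V\le\langle g,V\rangle$. *Mirror descent* on $B_\tau$ with step size $\eta$ starts at $I$. Given $g$, it moves from $V$ to the minimizer of $\eta\langle g,U\rangle+\Delta(U,V)$ over $U\in B_\tau$.

## 5 Our algorithm

The algorithm maintains a kernel and a forecaster side by side. For $t=1,\dots,T$:

- Output the kernel $K^t$ corresponding to $U^t$.
- Receive the triple and compute the forecast $q_t$ (Section 5.1).
- Receive the label and update the forecaster.
- Update $U^t$ using a surrogate loss built from $q_t$ (Section 5.2).

Each part has a *descent* version, suited to $T\le n^3$, and an *averaging* version for larger $T$.

### 5.1 The logistic model: A convex relaxation

Tamuz et al. present the logistic model as a convex alternative to the relative model. After rescaling, it contains the relative model. For $K\in B$, define a matrix $L$ by
$$L_{ab}=-\log(1-\theta K_{ab})=\sum_{j\ge1}\frac{\theta^j}{j}(K_{ab})^j .$$
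By the Schur product theorem $L$ is PSD, and its diagonal entries equal $\lambda$. Hence $V(K)=I/2+L/(2\lambda)$ lies in $B_{1/2}$.

Let $V\in B$ predict with log-odds $2\lambda(V_{ab}-V_{ac})$, and let $h_t(V)$ be the resulting log-loss, which is convex in $V$. Since $L_{ab}-L_{ac}=\log(d_{ac}/d_{ab})$,
$$h_t(V(K))=\ell_t(K).\tag{1}$$

The *descent forecaster* runs mirror descent on $B_{1/2}$ with the gradients of $h_t$ and $\eta=\sqrt{n/T}/(8\lambda)$. The *averaging forecaster* is the Bayesian mixture of these logistic predictors under the uniform prior on $B$.

### 5.2 From forecasts to kernels

Let $\gamma_t=\ell_t(K^t)+\log q_t(y_t)$ be the amount by which the kernel's loss exceeds the forecaster's. Define the linear functions $r_t(U)=s_t(U)/s_t(U^t)$ and $X_t(U)=x_t(U)/x_t(U^t)$. The surrogate loss is
$$F_t(U)=e^{\gamma_t}\frac{r_t(U)^2}{X_t(U)}-r_t(U)=r_t(U)\left(\frac{q_t(y_t)}{x_t(U)/s_t(U)}-1\right).$$
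The first form shows that $F_t$ is convex. In the second form, $r_t$ does not depend on $y_t$, and the fraction is a likelihood ratio. So for realizable labels, *whatever the forecaster does*,
$$\mathbf E\,F_t(U^*)=0.\tag{2}$$

The *descent learner* sets $w_t=\max\{0,2+\gamma_t\}$. It lets $g_t$ be the combination of $A_{ab}$ and $A_{ac}$ for which
$$\langle g_t,U\rangle=(w_t-1)r_t(U)-X_t(U).$$
It runs mirror descent on $B_\nu$ with these matrices and $\eta=\sqrt{n/T}/12$.

The *averaging learner* maintains a convex function $\Psi$ on the interior of $B$, initially zero. Let $M$ be the mean of the density proportional to $e^{-\Psi}$. Put $\xi=1/T$ and $\eta=\eta_0/2$, where $\eta_0$ is the absolute constant of Lemma 5. In each period it does the following.

1. Obtain $\bar U\in B$ with $(1-\xi)M\preceq\bar U\preceq(1+\xi)M$.
2. If some unit vector $v$ has $v^\top\bar Uv<(1-2\xi)\nu$, add the *correction* $\frac\xi2(1-v^\top Uv/\nu)$ to $\Psi(U)$ and return to step 1.
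3. Otherwise output $U^t=(1-3\xi\nu)\bar U+3\xi\nu I$. Once the label arrives, add $\eta F_t$ to $\Psi$.

The output lies in $B_\nu$, since its least eigenvalue is at least $(1-\xi)(1-2\xi)\nu+3\xi\nu\ge\nu$.

### 5.3 Optimization guarantee

**Theorem 1.** *There are kernel learners, running in time polynomial in $n$, $T$ and $\lambda$, with the following guarantees for realizable labels and arbitrary, possibly adaptive, triples.*

*(a) A deterministic learner has $\mathbf E R_T\le36\lambda\sqrt{nT}$.*

*(b) For $T\ge n^3$, a randomized learner has $\mathbf E R_T=O\big(n^2(\lambda+\log(T/n^3))\big)$.*

*Thus expected regret $O(\lambda\Phi)$ is attained for every $T$, and $O(\Phi)$ is attained for $T\ge n^3/\mu$.*

Suppose the triples are drawn independently from any distribution. By part (a), a uniformly random iterate has expected excess log-loss at most $36\lambda\sqrt{n/T}$. So $O(\lambda^2/\epsilon^2)$ triples per object give excess loss $\epsilon$, however many objects there are.

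**Theorem 2.** *There is a fixed sequence of $T$ triples such that every forecaster, and hence every kernel learner, has expected regret $\Omega(\Phi)$ on realizable labels from some $K^*\in B$.*

**Theorem 3.** *Let both the triples and the labels be arbitrary.*

*(a) A forecaster running in time polynomial in $n$, $T$ and $\lambda$ has $\mathbf E\max_{K\in B}\hat R_T(K)=O(\Phi(n,\lambda^2T))=O(\lambda\Phi)$.*

*(b) A forecaster with no time bound has $\max_{K\in B}\hat R_T(K)=O(\Phi+n\log(n\lambda))$.*

In particular, the minimax regret of forecasting is $\Theta(\Phi)$, uniformly over $e^{-n}\le\mu\le1$ and $T\ge n\log^2n$. We do not know whether the factor $\lambda$ can be removed from Theorem 1 when $T<n^3/\mu$.

Theorems 1 and 3(a) are proved in Appendix A, Theorem 2 in Appendix B, and Theorem 3(b) in Appendix C.

## A Proof of Theorems 1 and 3(a)

### A.1 Analysis

We begin with two standard tools and apply them to the forecasters.

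**Lemma 1.** *Suppose the iterates $V^t$ of mirror descent on $B_\tau$ satisfy $\eta\|g_t\|_{V^t}\le1/2$. Then for every $U\in B_\tau$,*
$$\sum_t\langle g_t,V^t-U\rangle\le\frac{n\log(1/\tau)}\eta+\eta\sum_t\|g_t\|_{V^t}^2 .$$

*Proof.* First-order optimality of $V^{t+1}$ gives
$$\eta\langle g_t,V^{t+1}-U\rangle\le\Delta(U,V^t)-\Delta(U,V^{t+1})-\Delta(V^{t+1},V^t).$$
Let $H=\eta(V^t)^{1/2}g_t(V^t)^{1/2}$. The maximum of $\eta\langle g_t,V^t-V\rangle-\Delta(V,V^t)$ over all $V\succ0$ is $\operatorname{tr}H-\log\det(I+H)$. This is at most $\|H\|_F^2$, because $z-\log(1+z)\le z^2$ for $|z|\le1/2$. Take $V=V^{t+1}$, add the two inequalities, and sum over $t$. Finally, $\Delta(U,I)=-\log\det U\le n\log(1/\tau)$. ∎

**Lemma 2.** *Let $W$ be uniform on $B$. Then $\mathbf EW=I$, and for distinct $a,b,c$,*
$$\mathbf EW_{ab}^2=\frac1{n+1},\qquad \mathbf EW_{ab}W_{ac}=0.$$
*If $U\in B_\tau$, $0<\epsilon\le\tau$ and $\tilde U=U+\epsilon(W-I)$, then $\tilde U\in B$, and every convex $\Psi$ satisfies*
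$$-\log\mathbf Ee^{-\Psi(W)}\le N\log(1/\epsilon)+\mathbf E\Psi(\tilde U).$$

*Proof.* Condition on the submatrix $W'$ that omits row and column $a$. By the Schur complement criterion, the off-diagonal part of row $a$ is uniform on the ellipsoid $\{z\in\mathbb R^{n-1}:z^\top W'^{-1}z\le1\}$. It therefore has mean zero and covariance $W'/(n+1)$. This gives the moments.

Next, $\tilde U$ has unit diagonal and $U-\epsilon I\succeq0$. So $\tilde U$ is uniform on a subset of $B$ of relative volume $\epsilon^N$. Restrict the expectation to that subset and apply Jensen's inequality. ∎

**Lemma 3.** *For all label sequences and all $K\in B$, the descent forecaster has $\hat R_T(K)\le8\lambda\sqrt{nT}$. If $\lambda^2T\ge n^3$, the averaging forecaster has*
$$\hat R_T(K)\le\frac{n^2}4\left(1+\log\frac{4\lambda^2T}{n^3}\right).$$

*Proof.* The gradient of $h_t$ is $\lambda(e_az^\top+ze_a^\top)$ times a number in $[-1,1]$, where $z=e_b-e_c$. Its norm at $V$ is at most $2\lambda\sqrt{V_{aa}\,z^\top Vz}\le4\lambda$, so Lemma 1 applies. By convexity and (1), the regret is at most
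$$\frac{n\log2}{\eta}+16\eta\lambda^2T\le8\lambda\sqrt{nT}.$$

The total loss of the averaging forecaster is $-\log\mathbf E\exp(-\sum_th_t(W))$. Apply Lemma 2 at $V(K)$ with $\epsilon^2=n^3/(4\lambda^2T)$. Each log-odds is perturbed by a variable with mean zero and variance $8\lambda^2\epsilon^2/(n+1)$. The logistic loss has second derivative at most $1/4$ in the log-odds. Hence the expected total loss increases by at most $T\lambda^2\epsilon^2/(n+1)\le n^2/4$. ∎

### A.2 Relative regression against a forecaster

The next lemma is the reduction. It uses two standard facts about a real log-concave random variable $Y$.

- **(F1)** If $Y\ge0$ and $f$ is convex, then $\mathbf Ef(Y)$ is at most its value for an exponential variable with the same mean (Barlow and Proschan, 1975). In particular, if $\mathbf EY=1$, then $\operatorname{Var}Y\le1$, $\mathbf EY^{-2/3}\le3$, and $\mathbf Ee^{uY}\le1/(1-u)$ for $u<1$.
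- **(F2)** If $Y$ has variance $\sigma^2>0$, its density is at most $1/\sigma$, and $\Pr[|Y-\mathbf EY|>z\sigma]\le e^{1-z}$ (Lovász and Vempala, 2007). Thus $\mathbf E|Y-\mathbf EY|^j\le e\,j!\,\sigma^j$. Summing the exponential series gives $\log\mathbf Ee^{u(Y-\mathbf EY)}\le6u^2\sigma^2$ for $|u|\sigma\le1/2$.

Recall also that affine images of log-concave vectors are log-concave.

**Lemma 4.** *Let the labels be realizable, and let $q_t$ be any forecaster with positive probabilities.*

*(a) If $T\ge n\lambda^2$, the descent learner has $\mathbf E\sum_t\gamma_t\le28\lambda\sqrt{nT}$.*

*(b) If $T\ge n^3$, the averaging learner has $\mathbf E\sum_t\gamma_t=O(n^2(\lambda+\log(T/n^3)))$. Its expected number of corrections is polynomial in $n$, $T$ and $\lambda$.*

*Proof of (a).* Since $w_t\le2e^{\gamma_t/2}$, the arithmetic-geometric mean inequality gives
$$e^{\gamma_t}r_t^2/X_t+X_t\ge2e^{\gamma_t/2}r_t\ge w_tr_t .$$
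Hence $\langle g_t,U^*\rangle\le F_t(U^*)$. At the current point, $\langle g_t,U^t\rangle=w_t-2\ge\gamma_t$.

The PSD matrices representing $r_t$ and $X_t$ each have norm at most $1$ at $U^t$. Also $\gamma_t\le2\lambda$. Therefore
$$\|g_t\|_{U^t}\le w_t+2\le6\lambda .$$
The assumption on $T$ gives $6\lambda\eta\le1/2$, so Lemma 1 applies. Let $G=\sum_t(w_t-2)$. Using $\|g_t\|_{U^t}^2\le6\lambda(w_t+2)$, we obtain
$$G-\sum_tF_t(U^*)\le\frac{n\lambda}\eta+6\lambda\eta(G+4T).$$
By (2), $(1-6\lambda\eta)\mathbf EG\le14\lambda\sqrt{nT}$. As $\sum_t\gamma_t\le G$, part (a) follows.

*Proof of (b).* We use the potential $P=-\log\mathbf E_We^{-\Psi(W)}$, which starts at zero. Adding a function $f$ to $\Psi$ raises $P$ by $-\log\mathbf E_\rho e^{-f}$, where $\rho\propto e^{-\Psi}$ is the current log-concave distribution. Note that $\xi\le1/27$.

Consider first a correction. Under $\rho$, the variable $v^\top Uv/\nu$ is nonnegative and log-concave, with mean at most $(1-2\xi)/(1-\xi)\le1-\xi$. By (F1),
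$$\mathbf E_\rho e^{-f}\le\frac{e^{-\xi/2}}{1-\xi(1-\xi)/2}\le e^{-\xi^2/4}.$$
So each correction raises $P$ by at least $\xi^2/4$.

Now consider step 3. There $\nu I\preceq\bar U/(1-2\xi)$, which implies $e^{-5\xi}M\preceq U^t\preceq e^{5\xi}M$. Put
$$r=\frac{s_t(U)}{s_t(M)},\quad X=\frac{x_t(U)}{x_t(M)},\quad \alpha=\frac{s_t(M)}{s_t(U^t)},\quad \kappa=q_t(y_t)\frac{s_t(M)}{x_t(M)}.$$
Then $F_t=\alpha(\kappa r^2/X-r)$, with $|\alpha-1|\le6\xi$ and $|\log\kappa-\gamma_t|\le10\xi$. Under $\rho$, the pair $(r,X)$ is log-concave with mean $(1,1)$. Lemma 5, proved below, shows that $P$ rises by at least $\eta\alpha\log\kappa$. Since $|\gamma_t|\le4\lambda-\gamma_t$,
$$\alpha\log\kappa\ge\gamma_t-6\xi|\gamma_t|-20\xi\ge(1+6\xi)\gamma_t-44\xi\lambda .$$
At the end of the run, therefore,
$$P\ge\eta(1+6\xi)\sum_t\gamma_t-44\eta\lambda.\tag{3}$$

To bound $P$ from above, apply Lemma 2 at $U^*$ with $\epsilon=\nu^2\sqrt{n^3/T}\le\nu/3$. Each correction has nonpositive expectation at $\tilde U$, because $\mathbf E\tilde U=U^*\succeq\nu I$. For the surrogates, write $F_t=(q_t(y_t)s_t^2/x_t-s_t)/s_t(U^t)$. With $\beta=s_t(U^*)/x_t(U^*)$,
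$$\frac{s_t^2}{x_t}=2\beta s_t-\beta^2x_t+\frac{(s_t-\beta x_t)^2}{x_t}.$$
The linear terms have the same expectation at $\tilde U$ as their value at $U^*$. The function $s_t-\beta x_t$ vanishes at $U^*$, and $0\le\beta-1\le2/\nu$. By Lemma 2, its second moment at $\tilde U$ is
$$\epsilon^2\,\frac{1+(\beta-1)^2}{n+1}\le\frac{5\epsilon^2}{n\nu^2}.$$
Moreover $x_t(\tilde U)\ge\nu/2$ and $s_t(U^t)\ge2\nu$. Hence
$$\mathbf E_WF_t(\tilde U)\le F_t(U^*)+\frac{5\epsilon^2}{n\nu^4}=F_t(U^*)+\frac{5n^2}T .$$
At every moment of the run, summing over the completed periods,
$$P\le N\log(1/\epsilon)+5\eta n^2+\eta\sum_tF_t(U^*).\tag{4}$$
In particular, each period has finitely many corrections. Combining (2), (3) and (4) proves the regret bound, since $\log(1/\epsilon)=2\lambda+\frac12\log(T/n^3)$.

Finally, $F_t\ge-\alpha r$, so by (F1) step 3 lowers $P$ by at most $\log2$. By (2) and (4), the expected number of corrections is at most $4T^2(T+N\log(1/\epsilon)+5n^2)$. ∎

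The constant in the next lemma does not depend on $\kappa$. This is what allows a learning rate independent of $\mu$.

**Lemma 5.** *There is an absolute constant $\eta_0\in(0,1/16]$ with the following property. If $(r,X)$ is a log-concave vector in $(0,\infty)^2$ with mean $(1,1)$, then for all $\kappa>0$ and $0<\eta\le\eta_0$,*
$$\mathbf E\exp\big(-\eta(\kappa r^2/X-r)\big)\le\kappa^{-\eta}.$$

*Proof.* Write $F=\kappa r^2/X-r$. We treat large $\kappa$ first. By Cauchy–Schwarz and the inequality $e^{-z}\le z^{-1/4}$,
$$(\mathbf Ee^{-F/16})^2\le\mathbf Ee^{r/8}\;\mathbf Ee^{-\kappa r^2/(8X)}\le\frac87\left(\frac8\kappa\right)^{1/4}\mathbf E\big[X^{1/4}r^{-1/2}\big].$$
By Hölder's inequality and (F1), the last expectation is at most $(\mathbf Er^{-2/3})^{3/4}\le3$. Thus $\mathbf Ee^{-F/16}=O(\kappa^{-1/8})$. This is at most $\kappa^{-1/16}$ once $\kappa$ exceeds an absolute constant $\kappa_0\ge2$. Jensen's inequality then gives the claim for all $\eta\le1/16$.

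Now suppose $\kappa\le\kappa_0$, and take $\eta_0=2^{-14}\kappa_0^{-2}$. Let $D=r-X$. It has mean zero and, by (F1), variance $\sigma^2\le4$. We have $F=Y+Q$, where
$$Y=(\kappa-1)r+\kappa D,\qquad Q=\kappa D^2/X\ge0 .$$
The variable $Y$ is log-concave with mean $\kappa-1$. Its variance is at most $2(\kappa-1)^2+2\kappa^2\sigma^2\le10\kappa_0^2$. By (F2),
$$\log\mathbf Ee^{-2\eta Y}\le-2\eta(\kappa-1)+48\eta^2\big((\kappa-1)^2+\kappa^2\sigma^2\big).$$

Also by (F2), $\Pr[|D|<\sigma/4]\le1/2$. Markov's inequality gives $\Pr[X>4]\le1/4$. So $Q\ge\kappa\sigma^2/64$ with probability at least $1/4$. Using $1-e^{-z}\ge z/2$ on $[0,1]$,
$$\log\mathbf Ee^{-2\eta Q}\le-\eta\kappa\sigma^2/256 .$$
By Cauchy–Schwarz,
$$\frac1\eta\log\mathbf Ee^{-\eta F}\le-(\kappa-1)+24\eta(\kappa-1)^2+\kappa\sigma^2\left(24\eta\kappa-\frac1{512}\right).$$
The last term is nonpositive. Taylor's theorem gives $\kappa-1-\log\kappa\ge(\kappa-1)^2/(2\kappa_0^2)$, so the first two terms sum to at most $-\log\kappa$. ∎

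### A.3 Proof

By definition, $R_T=\sum_t\gamma_t+\hat R_T(K^*)$.

For Theorem 1(a) with $T\ge n\lambda^2$, use the two descent versions and add the bounds of Lemmas 3 and 4(a). If $T<n\lambda^2$, always output $I$. The regret is then at most $T\log2\le\lambda\sqrt{nT}$.

For Theorem 1(b), use the two averaging versions with Lemmas 3 and 4(b). When $T\ge n^3/\mu$, we have $\lambda\le\log3+\log(T/n^3)$, so the bound is $O(\Phi)$.

Theorem 3(a) follows from Lemma 3, using the descent forecaster when $\lambda^2T<n^3$ and the averaging forecaster otherwise. Concavity of the logarithm gives $\Phi(n,\lambda^2T)\le\lambda\Phi(n,T)$.

It remains to bound the running time. A mirror descent step is a convex program, solvable to accuracy $\delta$ in time polynomial in $n$, $\lambda$ and $\log(1/\delta)$. We treat these steps as exact, as Tamuz et al. do their projections.

For the averaging versions we use log-concave sampling (Lovász and Vempala, 2006, 2007) in the following form. Suppose $\Psi$ is convex and efficiently computable, and $\sup_{B_{1/2}}\Psi-\inf_B\Psi\le H$ with $H\ge2$. Then the density proportional to $e^{-\Psi}$ on $B$ can be sampled within total variation $\delta$ in time polynomial in $n$, $\log H$ and $1/\delta$. Our functions are sums of polynomially many terms, each contributing $O(n/\nu)$ to $H$.

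*The forecaster.* Sample to obtain an estimate $\tilde q$ within $1/(2T)$ of the mixture probability, with failure probability $T^{-3}$ per period. Predict $(1-1/T)\tilde q+1/(2T)$. On success this is at least $1-1/T$ times the exact probability, and it is always at least $1/(2T)$. The expected regret grows by $O(1)$.

*The learner.* Let $\bar U$ be an empirical mean. Under $\rho$, the PSD matrix $Y=M^{-1/2}UM^{-1/2}$ has mean $I$, and (F1) gives $\mathbf E\|Y\|_F^2\le\mathbf E(\operatorname{tr}Y)^2\le2n^2$. By Chebyshev's inequality, $O(n^2/(\delta\xi^2))$ samples carry out step 1 with failure probability $\delta$.

Let $J$ be the polynomial bound on the expected number of executions of step 1 given by Lemma 4(b). Take $\delta=1/(JT)$, and output $I$ in all remaining periods if more than $JT$ executions are needed. Couple this run with an uncapped run in which each failed estimate is replaced by $M$. Lemma 4(b) applies to the latter, and the two differ with probability at most $2/T$. Since $|R_T|\le2\lambda T$ in both, their expected regrets differ by at most $8\lambda$. ∎

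## B Proof of Theorem 2

Let $m=\lfloor(n-1)/2\rfloor$, so that $n/4\le m\le n/2$. Let $k=\min\{m,\lfloor\sqrt{T/m}\rfloor\}$. Place objects $b_1,\dots,b_k,c$ at orthonormal vectors $e_1,\dots,e_{k+1}$. For $i\le m$, place $a_i$ at
$$\sum_{j\le k}\omega_{ij}e_j+\Big(1-\sum_{j\le k}\omega_{ij}^2\Big)^{1/2}e_{k+2},\qquad\omega_{ij}\in[-1/\sqrt k,\,0].$$
Any remaining objects are placed arbitrarily.

The triple $(a_i,b_j,c)$ has label $1$ with probability $p_{ij}=1/(2-\theta\omega_{ij})$. Since $\theta\ge2/3$, the $p_{ij}$ can independently take any values in $[\frac12-h,\frac12]$, where $h=1/(9\sqrt k)$. Draw them independently from the squared-cosine density on this interval, whose Fisher information is $4\pi^2/h^2\le3200k$.

Ask each of the $mk$ triples $S=\lfloor T/(mk)\rfloor\ge k$ times, and fill any remaining periods arbitrarily. The expected regret of a period is an expected relative entropy, so it is nonnegative.

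The van Trees inequality (Gill and Levit, 1995) says that the Bayes mean squared error of any estimator is at least the reciprocal of the sum of the prior's Fisher information and the data's expected Fisher information. One label has Fisher information at most $5$, and the labels of other triples are independent of $p_{ij}$. So a forecast $q$ made after $s$ occurrences of the triple satisfies
$$\mathbf E(q-p_{ij})^2\ge\frac1{5s+3200k}.$$
By Pinsker's inequality, the regret averaged over the prior is at least
$$2mk\sum_{s=0}^{S-1}\frac1{5s+3200k}\ge\frac{mk}{1600}\log\left(1+\frac Sk\right).$$

If $k=\lfloor\sqrt{T/m}\rfloor$, this is $\Omega(\sqrt{nT})$, and $\sqrt{nT}\ge\Phi$. Otherwise $k=m$ and $T\ge m^3$. Then $S/k\ge T/(2m^3)\ge\sqrt{T/n^3}$, and the bound is again $\Omega(\Phi)$. Some $K^*$ gives at least the average. ∎

## C Proof of Theorem 3(b)

We first guess a coarse description of the scales in the kernel, and then learn relative to it. In this appendix all matrices are compressed to the $(n-1)$-dimensional space $\mathbf 1^\perp$. This leaves $\langle A_{ab},U\rangle$ unchanged.

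**Lemma 6.** *There is a family $\mathcal S$ of positive definite operators, with $\log|\mathcal S|=O(n\log(n\lambda))$, such that every $U\in B_\nu$ has some $\Sigma\in\mathcal S$ with*
$$\langle A_{ab},\Sigma\rangle\le d_{ab}(U)\ \text{ for all }a\ne b,\qquad \operatorname{tr}(\Sigma^{-1}U)\le26n .$$

*Proof.* Let $\Sigma_0$ maximize $\log\det\Sigma$ subject to $\langle A_{ab},\Sigma\rangle\le d_{ab}(U)$ for all pairs. The feasible set is bounded and has a strictly feasible point. The optimality conditions give $\Sigma_0^{-1}=\sum w_{ab}A_{ab}$, with weights $w_{ab}\ge0$ supported on tight constraints. Hence
$$\operatorname{tr}(\Sigma_0^{-1}U)=\sum w_{ab}\langle A_{ab},\Sigma_0\rangle=n-1.$$

Batson, Spielman and Srivastava (2012) show that a sum $C$ of rank-one PSD matrices in dimension $d$ can be reweighted, keeping at most $4d$ terms, so that it lies between $C$ and $9C$. Let $w'$ be such weights for $C=\Sigma_0^{-1}$. Then $\sum w'_{ab}d_{ab}\le9n$, so each $w'_{ab}\le9n/\nu$.

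Round each nonzero weight up to a number $w''_{ab}\in\{1,2,4,\dots\}$ with $w''_{ab}\le2w'_{ab}+1$. Let $\Sigma=(\sum w''_{ab}A_{ab})^{-1}$. Then $\Sigma\preceq\Sigma_0$ and $\operatorname{tr}(\Sigma^{-1}U)\le18n+8n$. This operator is specified by at most $4n$ pairs, each with one of $O(\lambda+\log n)$ weights. ∎

Fix an integer $k$ and a number $\epsilon>0$, to be chosen below. An *expert* is a pair $(\Sigma,S)$ with $\Sigma\in\mathcal S$ and $S\succeq0$. It predicts label $1$ with probability $\hat d_{ac}/(\hat d_{ab}+\hat d_{ac})$, where
$$\hat d_{ab}=\max\{\langle A_{ab},S-\epsilon\Sigma\rangle,\ \langle A_{ab},S\rangle/4\}.$$
The prior takes $\Sigma$ uniform in $\mathcal S$, and $S=\frac1k\sum_{i\le k}z_iz_i^\top$ with independent $z_i\sim\mathcal N(0,\Sigma)$. The forecaster is the Bayesian mixture of the experts.

Fix $K$, its image $U$, and $\Sigma$ from Lemma 6. Let $\rho$ be any law for $S$, and let $\mathrm{KL}$ be its relative entropy to the prior given $\Sigma$. By Jensen's inequality, the mixture's loss is at most $\log|\mathcal S|+\mathrm{KL}$ plus the expected loss of an expert drawn from $\rho$.

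Suppose that for every pair, the ratio $u=\hat d_{ab}/d_{ab}(U)$ satisfies
$$1\le\mathbf E_\rho u\le1+\delta,\qquad \mathbf E_\rho\frac{(u-1)^2}u\le\delta.\tag{5}$$
Since $-\log u\le1-u+(u-1)^2/u$, we get $-\mathbf E\log\hat d_{ab}\le-\log d_{ab}+\delta$. By concavity, $\mathbf E\log(\hat d_{ab}+\hat d_{ac})\le\log(d_{ab}+d_{ac})+\delta$. So on every label sequence,
$$\hat R_T(K)\le\log|\mathcal S|+\mathrm{KL}+2\delta T.\tag{6}$$
For a fixed pair, write $d=d_{ab}(U)$ and $\sigma=\langle A_{ab},\Sigma\rangle\le d$. Let $\chi$ denote a $\chi_k^2/k$ variable.

*Case $T\le n^3$.* Take $k=\lceil3\sqrt{T/n}\rceil$ and $\epsilon=1$. Let $\rho$ draw the $z_i$ from $\mathcal N(0,\Sigma+U)$. Then $\mathrm{KL}\le\frac k2\operatorname{tr}(\Sigma^{-1}U)\le13kn$, and $\langle A_{ab},S\rangle=(d+\sigma)\chi$.

Let $u_0=1+(1+\sigma/d)(\chi-1)$. We have $u=u_0$ unless $\chi<2/3$, which has probability at most $18/k$ by Chebyshev's inequality. When they differ, $u_0<u<1$ and $u-u_0\le1$. Thus $1\le\mathbf Eu\le1+18/k$. In all cases $|u-1|\le2|\chi-1|$ and $u\ge\chi/4$, so
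$$\mathbf E\frac{(u-1)^2}u\le16\,\mathbf E\frac{(\chi-1)^2}\chi=\frac{32}{k-2}.$$
Hence (5) holds with $\delta=96/k$, and $\mathrm{KL}+2\delta T=O(\sqrt{nT})$.

*Case $T>n^3$.* Take $k=n$ and $\epsilon=\frac12\sqrt{n^3/T}$. The prior of $S$ is a Wishart law with $n$ degrees of freedom in dimension $n-1$. Its density on the $N$-dimensional PSD cone is proportional to $\exp(-\frac n2\operatorname{tr}(\Sigma^{-1}S))$. Let $\rho$ be the law of $U+\epsilon S'$, with $S'$ drawn from this prior. A change of variables gives
$$\mathrm{KL}=N\log\frac1\epsilon+\frac n2\,\mathbf E\operatorname{tr}\big(\Sigma^{-1}(U-(1-\epsilon)S')\big)\le N\log\frac1\epsilon+13n^2 .$$
Here $u=1+\epsilon(\sigma/d)(\chi-1)\ge1/2$, so (5) holds with $\delta=4\epsilon^2/n=n^2/T$. Hence $\mathrm{KL}+2\delta T=O(n^2\log(2T/n^3))$.

In both cases (6) gives $\hat R_T(K)=O(\Phi+n\log(n\lambda))$. ∎
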